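# A Short Proof of the Learning Coefficient Formula for Semi-Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient of a statistical model is determined by the real log canonical thresholds of its Kullback–Leibler divergence $K$. For semi-regular models, Kurumadani identified the leading part of $K$ and showed that an explicit sequence of blow-ups gives normal crossings outside an explicit set $S$, with exponent $(d-r+rm)/(2m)$. The original proof expands the derivatives of $K$ over set partitions and then follows $K$ through the blow-ups one at a time.

This paper gives a short proof of both results under the same assumptions, including the case $S\neq\emptyset$. The leading part comes from the expansion $z+e^{-z}-1=z^2/2+O(z^3)$. The normal crossings come from one factorization that holds in every chart.

## 1. Introduction

### 1.1. Definitions and Assumptions

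Let $p(x|\theta)$ be a statistical model, with $\theta$ ranging over a neighborhood of the origin $O\in\mathbb R^d$. The true distribution is $q(x)=p(x|0)$, and $\mathbb E_X$ denotes expectation for $X\sim q$. Put
$$
f(x|\theta)=\log\frac{q(x)}{p(x|\theta)},\qquad K(\theta)=\mathbb E_X[f(X|\theta)].
$$
We keep the standing assumptions of [2]: $f$ is square integrable, $f(x|\cdot)$ and $K$ are analytic at $O$, and differentiation in $\theta$ commutes with integration in $x$. Since $qe^{-f}=p$, the last assumption gives
$$
\mathbb E_X\big[\partial^\alpha f|_{\theta=0}\big]=\partial^\alpha K(0),\qquad
\mathbb E_X\big[\partial^\alpha e^{-f}|_{\theta=0}\big]=\int\partial^\alpha p(x|0)\,dx=0
\tag{1.1}
$$
for every multi-index $\alpha\ne0$. These are the two interchanges made in [2, Proposition 2.1(2)], and we need no others.

Let $r$ be the rank of the Fisher information matrix at $O$. Following [2], the model is called **semi-regular** if $r>0$. We split the parameter as
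$$
\theta=(u,v),\qquad u\in\mathbb R^r,\quad v\in\mathbb R^n,\quad n=d-r.
$$
The homogeneous parts of degree $k$ in the Taylor series of $f(x|u,0)$ and $f(x|0,v)$ are written $F_k(x|u)$ and $F_k(x|v)$, respectively.

### 1.2. Learning Coefficients and Normal Crossings

Let $g$ be an analytic map from a $d$-dimensional real analytic manifold to $\mathbb R^d$. We say that $K$ has a **normal crossing** at a point $Q$ of the manifold if, in some coordinates $y$ centered at $Q$,
$$
K(g(y))=a(y)\prod_i y_i^{k_i},\qquad \det g'(y)=b(y)\prod_i y_i^{h_i},
$$
where $a$ and $b$ are analytic and nonzero at $Q$. We then set $\lambda(Q)=\min_i(h_i+1)/k_i$, reading a ratio with $k_i=0$ as $\infty$.

A **resolution** of $K$ at $O$ is a proper map of this kind onto a small neighborhood of $O$ that is an isomorphism over $\{K\ne0\}$ and gives a normal crossing at every zero $Q$ of $K\circ g$ [1]. The infimum of $\lambda(Q)$ over these zeros is the **real log canonical threshold** $\lambda_O$. It is independent of the resolution [10, Theorem 2.4]. The **multiplicity** of such an infimum is the largest number of indices $i$ that attain it at one point.

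For a prior that is positive on $\{K=0\}$, the learning coefficient is the smallest threshold at a point of that set [10].

### 1.3. Known Results for Semi-Regular Models

Regular models have learning coefficient $d/2$ [10]. The two theorems below, and the blow-up appearing in the second, are due to Kurumadani [2]. The sequel [3] allows additional parameters along the zero set of $K$ and refers to [2] for the main argument. The paper [4] obtains upper bounds for three-layer neural networks under different hypotheses.

In [2], the first theorem is derived from a formula for all derivatives of $f$ in terms of set partitions, followed by a count of the surviving partitions and a multinomial resummation. The second is derived from six chart computations, each carrying four remainder terms. We replace the first argument by the expansion (2.4) and the second by the factorization (2.6).

The ingredients are classical. Watanabe uses the identity $K=\mathbb E_X[f+e^{-f}-1]$ to compare $K$ with $\frac12\mathbb E_X[f^2]$ (see [10, Theorem 6.3]). We apply it to Taylor coefficients, so no remainder has to be estimated under the expectation. The corresponding leading coefficient along a single direction also appears in [8]. Weighting the variables and factoring out a monomial is the basic step of the Newton polyhedron method [9], developed for ideals in [5].

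If $K$ is already known to be comparable to $|u|^2+|v|^{2m}$, the value of $\lambda_O$ also follows from standard comparison rules ([5, Corollary 3.5], [6, Proposition D.1]). That route does not give the assertion about the blow-up, and the comparison fails when $S\ne\emptyset$. We do not use it.

## 2. Main Theorem

### 2.1. Overview of the Main Theorem

**Assumption 1.** The model is semi-regular, and the following hold for an integer $m\ge1$. If $r=d$, we take $m=1$.

1. The random variables $\partial f(X|0)/\partial u_j$, $1\le j\le r$, are linearly independent. Their span, modulo almost sure equality, is denoted by $V$.
2. All derivatives of $f(X|0,v)$ of order less than $m$ vanish at $v=0$ almost surely.
3. For each $v\ne0$, either (i) $F_m(X|v)=0$ a.s., or (ii) $F_m(X|v)\notin V$.

In [2], $m$ is the largest integer satisfying (2). The proofs below do not need maximality.

Give the monomial $u^\alpha v^\beta$ the **weight** $m|\alpha|+|\beta|$, and put
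$$
K_0(u,v)=\tfrac12\,\mathbb E_X\Big[\{F_1(X|u)+F_m(X|v)\}^2\Big].
$$

**Main Theorem 1** ([2]). *Under Assumption 1(1)(2), every monomial in the Taylor series of $K-K_0$ at $O$ has weight greater than $2m$.*

Thus $K-K_0$ has no term $u^\alpha v^\beta$ with $|\alpha|=0$ and $|\beta|\le2m$, none with $|\alpha|=1$ and $|\beta|\le m$, and none with $|\alpha|=2$ and $\beta=0$. These are the three families listed in [2].

**Main Theorem 2** ([2]). *Under Assumption 1, let $g:U\to\mathbb R^d$ be constructed as follows, with the coordinates keeping their names at each step.*

- *(a) Blow up $O$.*
- *(b) In each chart whose new exceptional divisor is $\{v_i=0\}$, blow up $\{u=0,\ v_i=0\}$.*
- *(c) Continue with (b), stopping as soon as there have been $m$ steps in all.*

*The final charts with exceptional divisor $\{v_i=0\}$, $1\le i\le n$, are*
$$
u=s^m\xi,\qquad v=s\eta,\qquad \eta_i=1. \tag{2.1}
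$$
*Let $U_0=g^{-1}(O)$, and let $S\subset U_0$ be the union over these charts of the sets*
$$
\{s=0,\ \ \xi=0,\ \ F_m(X|\eta)=0\text{ a.s.}\}.
$$
*Then $K$ has a normal crossing at every point of $U_0\setminus S$, and*
$$
\inf_{Q\in U_0\setminus S}\lambda(Q)=\frac{d-r+rm}{2m}, \tag{2.2}
$$
*with multiplicity 1. If every $v\neq0$ satisfies Assumption 1(3)(ii), then $O$ is an isolated zero of $K$, and*
$$
\lambda_O=\frac{d-r+rm}{2m}, \tag{2.3}
$$
*again with multiplicity 1.*

The following example shows why (2.2) and (2.3) are separate statements.

**Example 2.1 (Case of $S\ne\emptyset$).** Let $p(x|\theta_1,\theta_2)$ be the normal distribution on $\mathbb R^2$ with mean $(\theta_1,\theta_2^2)$ and identity covariance. Then
$$
F_1(X|u)=-X_1\theta_1,\qquad F_2(X|v)=-X_2\theta_2^2,\qquad K=\tfrac12(\theta_1^2+\theta_2^4).
$$
Here $(d,r,m)=(2,1,2)$, and (2.3) gives $\lambda_O=3/4$.

Now add a parameter $\theta_3$ on which the model does not depend. The threshold is still $3/4$, but the infimum (2.2) equals $1$. In the chart $\theta=(s^2\xi,s\eta_1,s)$ we have $K\circ g=\frac12s^4(\xi^2+\eta_1^4)$, and $S$ is the origin of this chart.

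### 2.2. Proof of Main Theorem 1

For a function $\phi$ analytic at $O$, the part of weight $k$ of its Taylor series is the coefficient of $\varepsilon^k$ in $\phi(\varepsilon^mu,\varepsilon v)$. This coefficient is a finite linear combination of derivatives of $\phi$ at $O$.

The monomials of weight at most $m$ are the $u_j$ and the $v^\beta$ with $|\beta|\le m$. By Assumption 1(2), for almost every fixed $x$,
$$
f(x|\varepsilon^mu,\varepsilon v)=\varepsilon^m\{F_1(x|u)+F_m(x|v)\}+O(\varepsilon^{m+1}).
$$
Put $\psi=f+e^{-f}-1$. Since $z+e^{-z}-1=z^2/2+O(z^3)$, we get
$$
\psi(x|\varepsilon^mu,\varepsilon v)=\tfrac12\,\varepsilon^{2m}\{F_1(x|u)+F_m(x|v)\}^2+O(\varepsilon^{2m+1}). \tag{2.4}
$$
By (1.1), each Taylor coefficient of $K$ is the expectation of the corresponding coefficient of $\psi$. Hence $K$ has no terms of weight less than $2m$, and its part of weight $2m$ is $K_0$. ∎

**Remark 2.1.** Expectations are taken only of individual coefficients, so the $O$-terms need not be uniform in $x$. Assumption 1(1) was not used.

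### 2.3. Proof of Main Theorem 2

Recall that the blow-up along a closed submanifold is proper and is an isomorphism away from its center. Where the center is $\{z_1=\dots=z_k=0\}$, the blow-up has $k$ charts $z=s\zeta$, each with one entry of $\zeta$ fixed at $1$. The other coordinates are unchanged, and the Jacobian is $\pm s^{k-1}$.

We first list the charts of $g$. This step does not involve $K$.

**Lemma 2.1.** *The manifold $U$ is covered by charts of the types $A$, $B_2,\dots,B_m$ and $C_m$ in Table 1. In each of them,*
$$
u=w\xi,\qquad v=\rho\eta,\qquad \det g'=\pm\, w^r\rho^{\,n-1}. \tag{2.5}
$$
*The set $S$ does not meet the charts of types $A$ and $B_\ell$.*

**Table 1.** The coordinates of a chart are $s$, the entries of $\xi\in\mathbb R^r$ and $\eta\in\mathbb R^n$ that are not fixed, and (in type $B_\ell$) $t$. Type $C_m$ is (2.1). If $n=0$, only type $A$ occurs.

| Type | Fixed entries | $w$ | $\rho$ |
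|---|---|---|---|
| $A$ | $\xi_j=1$ | $s$ | $s$ |
| $B_\ell$ | $\xi_j=\eta_i=1$ | $s^\ell t^{\ell-1}$ | $st$ |
| $C_\ell$ | $\eta_i=1$ | $s^\ell$ | $s$ |

*Proof.* Blowing up $O$ gives the charts $A$ and $C_1$, with Jacobian $\pm s^{d-1}$ as in (2.5).

Step $\ell\ge2$ blows up $\{\xi=0,\ \rho=0\}$ in $C_{\ell-1}$, where $w=\rho^{\ell-1}$. It replaces $\xi$ by $s\xi$, and either sets $\rho=s$, or sets $\rho=st$ and fixes some $\xi_j=1$. These are the charts $C_\ell$ and $B_\ell$. In both, $w$ is multiplied by $s$ and the Jacobian by $\pm s^r$, so (2.5) is preserved.

At every stage, $\{\xi=0\}$ is the closure of the preimage of $\{u=0,\ v\ne0\}$. It is therefore independent of the chart, and it misses the charts $A$ and $B_\ell$. So the centers glue to closed submanifolds, and neither the later centers nor $S$ meet those charts. ∎

*Proof of Main Theorem 2.* Work in any chart of Lemma 2.1, over a small neighborhood of $O$. Table 1 shows that
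$$
\rho\ \text{ divides }\ w,\qquad w\ \text{ divides }\ \rho^m.
$$
Moreover, $\rho$ equals one of the $u_j$ or $v_i$. Hence $U_0=\{\rho=0\}=\{w=0\}$.

**(a) Factorization.** A monomial of weight greater than $2m$ is divisible by a monomial whose degrees in $(u,v)$ are $(3,0)$, $(2,1)$, $(1,m+1)$ or $(0,2m+1)$. By Main Theorem 1, the convergent series $K-K_0$ is therefore a finite sum of such monomials times analytic functions. Under (2.5), these monomials become multiples of
$$
w^3,\qquad w^2\rho,\qquad w\rho^{m+1},\qquad \rho^{2m+1},
$$
and $w^2\rho$ divides all four. Let $c$ be the monomial $\rho^m/w$. The homogeneity of $F_1$ and $F_m$ now gives
$$
K\circ g=w^2a,\qquad a=\tfrac12\,\mathbb E_X\Big[\{F_1(X|\xi)+c\,F_m(X|\eta)\}^2\Big]+\rho R, \tag{2.6}
$$
with $R$ analytic.

**(b) Normal crossings.** Suppose that $a$ vanishes at $Q\in U_0$. Since $\rho=0$ at $Q$, we have there
$$
c\,F_m(X|\eta)=-F_1(X|\xi)\in V.
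$$
By Assumption 1(3), both sides vanish almost surely. By Assumption 1(1), $\xi=0$. The chart is thus of type $C_m$, where $c=1$. Hence $F_m(X|\eta)=0$ a.s., that is, $Q\in S$.

At every $Q\in U_0\setminus S$, therefore, (2.5) and (2.6) give a normal crossing. To see this, center the coordinates at $Q$, and treat $s$ or $t$ as a nonvanishing factor if it is nonzero there.

**(c) Exponents.** If $s$ or $t$ has exponent $e$ in $w$, then it has exponent $2e$ in $w^2$ and $re+n-1$ in the Jacobian. Its ratio is
$$
\frac{re+n}{2e}=\frac r2+\frac n{2e},\qquad 1\le e\le m.
$$
This is smallest for $e=m$. That value occurs at the points $s=0$ of $B_m$ (of $A$, if $m=1$), which lie outside $S$. This proves (2.2).

Two variables occur together only in $B_\ell$. There $n>0$ and the exponents are $\ell$ and $\ell-1$, so the two ratios differ. The multiplicity is therefore 1.

**(d) The threshold.** Suppose every $v\ne0$ satisfies Assumption 1(3)(ii). Then $S=\emptyset$, because $\eta\ne0$ in (2.1). By (b), the points at which $a\ne0$ in some chart form an open neighborhood of $U_0$. Since $g$ is proper, this neighborhood contains $g^{-1}(W)$ for some open set $W\ni O$.

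By (2.6), the zero set of $K\circ g$ in $g^{-1}(W)$ is $\{w=0\}=U_0$. As $g$ is an isomorphism over $W\setminus\{O\}$, the origin is the only zero of $K$ in $W$, and $g:g^{-1}(W)\to W$ is a resolution. Thus (2.3) and its multiplicity follow from (c). ∎

## 3. Conditions for Applying the Main Theorem

The proofs above do not depend on this section. In [2, Section 3], coordinates satisfying Assumption 1 are built by successive polynomial substitutions. A related reparametrization for $r=d-1$ appears in [7]. The existence of such coordinates also follows from one substitution, namely the first step of the classical Morse lemma with parameters.

**Proposition 3.1.** *Let $0<r<d$, and order the parameters so that Assumption 1(1) holds. Then $(u,v)\mapsto(\nabla_uK,v)$ is an analytic change of coordinates at $O$. In the new coordinates, either $K(0,v)\equiv0$ or Assumption 1 holds with a finite maximal $m$.*

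*Proof.* Main Theorem 1 with $m=1$ shows that $\nabla K(0)=0$ and that the Hessian of $K$ at $O$ is the Gram matrix of the first derivatives of $f$. Its $u$-block is invertible, so the inverse function theorem applies.

By the chain rule, (1.1) holds in the new coordinates. Since $v$ is unchanged, the new $u$-derivatives are invertible linear combinations of the old ones. Hence Assumption 1(1) persists and $\nabla_uK(0,v)\equiv0$. In particular, $K$ has no terms of degree one in $u$.

Suppose $K(0,v)\not\equiv0$. By (1.1), there is a least $m$ for which some coefficient of $F_m(X|v)$ is not almost surely zero. This is the largest $m$ satisfying Assumption 1(2). Main Theorem 1 gives
$$
\mathbb E_X[F_1(X|u)F_m(X|v)]=0\qquad\text{for all }u,v.
$$
So $F_m(X|v)$ is orthogonal to $V$, and belongs to $V$ only if it is zero. This is Assumption 1(3). ∎

## 4. Example on the Derivation of the Threshold

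We recover the value found in [2, Example 4.1]. Let $\tilde p(x|\tau)$ be the binomial distribution $\mathrm{Bin}(M,\tau)$ with $M\ge2$. Fix $0<\tau_*<1$ and positive weights $T_1,\dots,T_H$ with sum $1$, where $H\ge2$. Consider
$$
p(x|\theta)=\sum_{i=1}^H T_i\,\tilde p(x|\tau_*+\theta_i).
$$
Write $\theta_i=u+v_i$, with $v$ in the hyperplane $\sum_iT_iv_i=0$. Let primes denote derivatives in $\tau$ at $\tau_*$. Then $F_1(x|v)=0$, and
$$
F_1(x|u)=-u\,\frac{\tilde p'}{q},\qquad F_2(x|v)=-\frac12\Big(\sum_iT_iv_i^2\Big)\frac{\tilde p''}{q}.
$$
The functions $\tilde p'/q$ and $\tilde p''/q$ are polynomials in $x$ of degrees 1 and 2, so they are linearly independent on $\{0,\dots,M\}$. Every $v\ne0$ thus satisfies Assumption 1(3)(ii), with $(d,r,m)=(H,1,2)$. Formula (2.3) gives $\lambda_O=(H+1)/4$, with multiplicity 1.

## 5. Conclusion

We have reproved both main theorems of [2] under their original assumptions. Main Theorem 1 holds because the Taylor coefficients of $K$ are the expected coefficients of $f+e^{-f}-1$, which begins with $f^2/2$. Main Theorem 2 holds because every chart of the blow-up has the form $(u,v)=(w\xi,\rho\eta)$, with $\rho$ dividing $w$ and $w$ dividing $\rho^m$. The set $S$, the exponent and the multiplicity can then be read from the factorization $K\circ g=w^2a$ and the Jacobian $\pm w^r\rho^{n-1}$.

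## References

[1] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, *Ann. of Math.* 79 (1964), 109–326.

[2] Y. Kurumadani, Learning coefficients in semi-regular models, arXiv:2406.02646 (2024). Numbering and comparisons refer to this text.

[3] Y. Kurumadani, Real log canonical thresholds at non-singular points, arXiv:2408.13030 (2024).

[4] Y. Kurumadani, Upper bounds for local learning coefficients of three-layer neural networks, arXiv:2603.12785 (2026).

[5] S. Lin, Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals, *J. Algebraic Statistics* 8 (2017); arXiv:1003.5338.

[6] M. Lžičař, Same function, different mechanism: implementation-local geometry beyond accuracy, arXiv:2611.01328 (2026).

[7] A. Rotnitzky, D. R. Cox, M. Bottai, J. Robins, Likelihood-based inference with singular information matrix, *Bernoulli* 6 (2000), 243–284.

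[8] T. P. Shirodkar, Dead directions: geometric singular learning, arXiv:2606.05957 (2026).

[9] A. N. Varchenko, Newton polyhedra and estimation of oscillating integrals, *Funct. Anal. Appl.* 10 (1976), 175–196.

[10] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.
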